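\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage{hyperref}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\CE}{\operatorname{CE}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{A Square-Root Law for Matrix Optimization over an Uncertain Markov Chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of choosing the transition matrix of an $n$-state Markov chain so that its distributions follow given references over $N$ stages. The known convex approximation of this problem loses a factor of order $N$. We show that the horizon can be removed from the guarantee. If some lazy chain has mean error $\varepsilon$, then linear programming finds a lazy chain with mean error $O(n^{5/2}\log n)\sqrt{\varepsilon}$, with no assumption on the references or on mixing. The exponent $1/2$ is optimal unless $\mathrm{P}=\mathrm{NP}$. For general chains the same bound holds up to a term proportional to the mean one-step change of the references. Under arbitrary semidefinite representable constraints, the same relaxation has approximation ratio $O(\Lambda n\log n)$, where $\Lambda$ is the sum of the reciprocal mean occupancies of the states. The exponent of $\Lambda$ is also optimal, even when there are no side constraints.
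\end{abstract}

\section{Introduction}\label{sec:1}
Transition probabilities often have to be inferred from aggregate data, which record the distribution of a population at each stage but not the moves of its members \cite{Miller,LJZ,KL,BS}. Xu, Fang and Xing \cite{XFX} treat this task as an instance of matrix optimization over an uncertain linear system, with the transition matrix as the decision variable. In row-vector notation, the problem is
\begin{align}
\begin{split}\label{OM}
\min_{P}&~~\CE(P)\coloneqq\sum_{t=1}^{N}\Vert x_t-r_t\Vert_1\\
{\rm s.t.}&~~x_0=r_0,\quad x_t=x_{t-1}P,~~t=1,\ldots,N,\\
&~~P\in\mathcal S,
\end{split}\tag{O-Markov}
\end{align}
where $r_0,\ldots,r_N$ are given rational probability vectors on $n\geq2$ states, and $\mathcal S$ is a nonempty, closed, semidefinite representable (SD representable) set of stochastic matrices. We call $\CE(P)$ the cumulative error and $\CE(P)/N$ the mean error, and write $v^*_{\mathcal S}$ for the optimal value. The Euclidean norm used in \cite{XFX} changes the objective by a factor of at most $\sqrt n$. The set of all stochastic matrices is denoted by $\mathcal P$. The set of \emph{lazy} ones, which have $P_{ii}\geq1/2$ for all $i$, is denoted by $\mathcal L$.

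The problem is nonconvex because it involves all powers of $P$. The approximation of \cite{XFX}, like the classical regression estimators, minimizes the one-step error $\sum_t\Vert r_{t-1}P-r_t\Vert_1$ over $\mathcal S$. Let $v^{\rm a}$ be its minimum and $P^{\rm a}$ a minimizer. Since stochastic matrices do not increase the $\ell_1$ norm, the triangle inequality gives, as in \cite[Theorems 3.5 and 3.6]{XFX},
\begin{equation}\label{eq:onestep}
\tfrac12v^{\rm a}\leq v^*_{\mathcal S}\leq\CE(P^{\rm a})\leq Nv^{\rm a}\leq2Nv^*_{\mathcal S}.
\end{equation}
This says nothing once the best mean error exceeds $1/N$, and the loss is real already for two states (Section \ref{sec:4}). We ask what a polynomial-time method can guarantee when the horizon is arbitrarily long.

To our knowledge, no guarantee independent of $N$ was known without a contraction or mixing assumption. Convex upper bounds on the multi-step error are minimized in \cite{TMM,UM}, but we know of no such approximation ratio for them. Single-step and multi-step predictors are compared statistically in \cite{SLPM}, and the relaxations in \cite{ZKT} allow the kernel to change at every stage. Closest to our analysis are several bounds in which the number of states replaces a time scale. These concern relative perturbations of stationary distributions \cite{OC,TVW}, the total edge weight of regular branching programs \cite{BRRY}, and the sample complexity of reinforcement learning \cite{LWY}.

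Our first contribution is a square-root law (Theorem \ref{thm:sqrt}). Let $\varepsilon=v^*_{\mathcal S}/N$. For $\mathcal S=\mathcal L$ and arbitrary references, $O(\log(2N))$ linear programs produce a lazy matrix with
\[
\CE(P)/N\leq O(n^{5/2}\log n)\sqrt{\varepsilon}.
\]
For $\mathcal S=\mathcal P$ the same holds with an additional term $O(n^2\log n)V/N$, where $V$ is the length of the reference path.

Our second contribution covers every SD representable $\mathcal S$ (Theorem \ref{thm:ratio}). The same relaxation, now a semidefinite program (SDP), has approximation ratio $O(\Lambda n\log n)$, where $\Lambda$ is the sum of the reciprocal mean occupancies of the states. Thus the loss is controlled by the rarest state, whatever the horizon.

Our third contribution is that both exponents are optimal (Theorem \ref{thm:hard}). Unless $\mathrm P=\mathrm{NP}$, one cannot replace $\sqrt\varepsilon$ by $\varepsilon^{1/2+\zeta}$, or $\Lambda$ by $\Lambda^{1-\zeta}$, at the price of any polynomial in $n$. The hard instances have no side constraints: the references alone encode the difficulty.

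Section \ref{sec:2} describes the settings to which the results apply. Section \ref{sec:3} contains the hardness theorem, the approximation model and its analysis. Section \ref{sec:4} works out an example, and Section \ref{sec:5} states what remains open.

\textbf{Notations.} Distributions are row vectors, functions are column vectors, and $e_i$ is the $i$th unit row vector. For a set $H$ of states, $\Delta_H$ is the set of distributions on $H$ and $x^H$ is the restriction of $x$ to $H$, extended by zeros when needed. We put
\[
\rho=\frac1N\sum_{t=0}^{N-1}r_t,\qquad \Lambda_H=\sum_{i\in H}\frac1{\rho(i)},\qquad V=\sum_{t=0}^{N-1}\Vert r_{t+1}-r_t\Vert_1,\qquad \kappa=26n\lceil\log_2n\rceil,
\]
and $\Lambda=\Lambda_{\{1,\ldots,n\}}$. Constants in $O(\cdot)$ are absolute, and vector errors are measured in $\ell_1$.

\section{Applications}\label{sec:2}
\subsection{Slowly moving populations}
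In models of rating migration, market shares or disease progression, most individuals keep their state from one stage to the next. The natural constraint set is then $\mathcal L$, or the chain is a continuous-time process observed at regular times. Such chains often have absorbing states, states that empty quickly, and very different time scales. A mixing assumption or a lower bound on occupancies is therefore inappropriate. Theorem \ref{thm:sqrt} and Remark \ref{rem:ct} need neither.

\subsection{Chains with structural constraints}
The estimation model of \cite{XFX} bounds the nuclear norm of $P$, to encourage low rank, and allows finitely many linear inequalities. Forbidden transitions, interval bounds and a prescribed stationary distribution are of this kind. Theorem \ref{thm:ratio} applies to all these sets, including those that contain periodic or reducible chains.

\section{Semidefinite approximation}\label{sec:3}
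We first determine what cannot be achieved. We then construct the approximation model, bound its error, and specialize it in two ways.

\subsection{Computational intractability}
\begin{thm}\label{thm:hard}
Fix $C>0$ and $0<\zeta\leq1/2$. Unless $\mathrm P=\mathrm{NP}$, neither of the following guarantees is achieved on all instances by a polynomial-time algorithm that returns $P\in\mathcal P$:
\begin{itemize}
\item[(i)] $\CE(P)\leq n^C(N+\Lambda)^{1-\zeta}\,v^*_{\mathcal L}$;
\item[(ii)] $\CE(P)/N\leq n^C\big((v^*_{\mathcal L}/N)^{1/2+\zeta}+V/N\big)$.
\end{itemize}
\end{thm}
Since $v^*_{\mathcal P}\leq v^*_{\mathcal L}$, this covers both $\mathcal S=\mathcal L$ and $\mathcal S=\mathcal P$. The reduction forces intermediate states not to mix different streams, an idea familiar from the pooling problem \cite{Haugland}.

\begin{proof}
We use 3-\textsc{Partition}. Given positive integers $a_1,\ldots,a_{3m}$ in unary with sum $A=mB$, it is NP-hard to decide whether they split into $m$ groups of sum $B$ \cite{GJ}.

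Take $n=4m$ states: \emph{hubs} $i=1,\ldots,m$, and one \emph{pool} $k$ for each $a_k$. Let $\alpha(k)=a_k/A$, a distribution on the pools. On the hubs, let $\upsilon$ be uniform, let $\sigma(i)=2i/(m(m+1))$, and put $\xi=\sigma-\upsilon$. Let $\delta=c/A^5$ for a small absolute constant $c>0$. For an integer $h\geq4$ and a multiple $J\geq1/\delta$ of $4$, set $N=hJ$ and
\[
u_t=\frac1J+\Big(1-\frac1J\Big)\Big(1-\frac1h\Big)^t,\quad d_t=1-\Big(1-\frac1{JN}\Big)^t,\quad r_t=u_t\alpha+(1-u_t)(\upsilon+d_t\xi).
\]
Then $r_0=\alpha$, $d_t\leq1/J$ and $\sum_{t=0}^Nu_t\leq2h$. Monotonicity of $u_t$ and $d_t$ gives $V\leq4$. Also $\rho\geq1/(AJ)$ on pools and $\rho\geq1/(2m)$ on hubs, so $\Lambda\leq2A^2J$.

\emph{Claim 1. If a partition exists, then $v^*_{\mathcal L}\leq4h/J$.}
Give hub $i$ and the pools of group $i$ the label $i$. Each state also has a type, hub or pool. In one step the label is redrawn from $\sigma$ with probability $1/(JN)$. Independently, the type changes from pool to hub with probability $(1-1/J)/h$, and from hub to pool with probability $1/(hJ)$. If label and type are unchanged, the chain stays. Otherwise it moves to a state with the new label and type, choosing pool $k$ within its group with probability $a_k/B$.

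This chain is lazy. At time $t$ its label has law $\upsilon+d_t\xi$ and, independently, its type is pool with probability $u_t$. So $x_t=r_t$ on hubs, and $x_t(k)-r_t(k)=u_td_t\xi(i)a_k/B$ for a pool $k$ in group $i$. Hence $\Vert x_t-r_t\Vert_1\leq2u_t/J$, which proves the claim.

\emph{Claim 2. If some $P\in\mathcal P$ has $\CE(P)\leq\delta h$, then a partition exists.}
We first show that the hubs are almost fixed. Put $M=N/4$ and $\bar x_t=M^{-1}\sum_{s=t}^{t+M-1}x_s$. This average differs from the corresponding average of the references by at most $4\delta/J$. For $s\geq M$ we have $0\leq u_s-1/J\leq e^{-J/4}$, and for $s\leq3M$ we have $4J(d_{s+M}-d_s)=1+O(1/J)$. Therefore
\[
\bar x_t=\upsilon+O(\delta),\qquad 4J(\bar x_{t+M}-\bar x_t)=\xi+O(\delta)\qquad(M\leq t\leq2M).
\]
Since $\bar x_tP^s=\bar x_{t+s}$, it follows that $\upsilon P^s=\upsilon+O(\delta)$ and $\sigma P^s=\sigma+O(\delta)$ for $0\leq s\leq M$. Let $w=\frac12m(m+1)\sigma$, so that $w(i)=i$ on hubs and $w=0$ on pools. Expanding the square,
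\[
\sum_{i\text{ hub}}\sum_jP^s(i,j)(w(i)-w(j))^2=\sum_j\Big(w(j)^2-2(wP^s)(j)w(j)+m(\upsilon P^s)(j)w(j)^2\Big)=O(m^3\delta).
\]
As $|w(i)-w(j)|\geq1$ for $j\neq i$, every hub satisfies
\begin{equation}\label{eq:fixed}
P^s(i,i)\geq1-O(m^3\delta)\qquad(0\leq s\leq M).
\end{equation}

Next we show that every pool is visited. Let $(X_s)$ be the chain $P$ started from $\alpha$. Since $\bar x_M=\upsilon+O(\delta)$, there is $t\in[M,2M)$ such that $X_t$ is a hub with probability $1-O(\delta)$. Fix a pool $k$. The expected number of visits to $k$ during $[t,t+M]$ is at least $M\alpha(k)/J-\delta h\geq h/(8A)$. On the other hand,
\[
\alpha(k)\sum_{s=0}^MP^s(k,k)\leq\sum_{s=0}^Mx_s(k)\leq2h\alpha(k)+\delta h\leq3h\alpha(k).
\]
So $k$ is visited during $[t,t+M]$ with probability at least $1/(24A)$.

By \eqref{eq:fixed}, the event that $X_t$ is a hub and $X_{t+M}=X_t$ fails with probability $O(m^3\delta)$. Given a visit to $k$, it fails with probability $O(Am^3\delta)=O(c/A)$. Condition further on $X_t$ and on the time $t+s$ of the first such visit. The Markov property yields a hub $i(k)$ and an $s\leq M$ with $P^{M-s}(k,i(k))\geq1-O(c/A)$. Applying \eqref{eq:fixed} twice gives $P^{t'}(k,i(k))\geq1-O(c/A)$ for all $t'\in[M,2M]$. Consequently
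\[
\sum_k\alpha(k)e_{i(k)}=\bar x_M+O(c/A)=\upsilon+O(c/A).
\]
The entries of the left side and of $\upsilon$ are multiples of $1/A$. For small $c$ they are equal, so $k\mapsto i(k)$ is a partition.

To finish, take $h=4$ for (i), $h=J$ for (ii), and let $J$ be a sufficiently large polynomial in $A$. If a partition exists, Claim 1 shows that either guarantee forces $\CE(P)\leq\delta h$. If none exists, Claim 2 excludes this. The instance has polynomial bit length and $\CE(P)$ is computable in polynomial time, so the algorithm would decide 3-\textsc{Partition}.
\end{proof}

\subsection{Approximation model}
The dynamics can be written as $x_{t+1}-x_t=\sum_{i,j}x_t(i)P_{ij}(e_j-e_i)$. We split the flow $x_t(i)P_{ij}$ into $r_t(i)P_{ij}+E_t(i,j)$ and treat $E_t$ as a new variable. If $\CE(P)\leq\omega$, then $\sum_t|E_t(i,j)|\leq\omega P_{ij}$. This is a product of two constraints, as in the reformulation-linearization technique \cite{SA}, and it is polyhedral for a fixed control level $\omega$. For a nonempty set $H$ of states on which $\rho>0$, we arrive at
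\begin{align}
\begin{split}\label{AM}
\min_{P,\,y,\,E}&~~\beta\coloneqq\sum_{t=0}^N\Vert y_t-r_t^H\Vert_1\\
{\rm s.t.}&~~y_{t+1}=y_t+r_t^H(P-I)+\sum_{i,j\in H}E_t(i,j)(e_j-e_i),~~t=0,\ldots,N-1,\\
&~~\sum_{t=0}^{N-1}|E_t(i,j)|\leq\omega P_{ij},~~i,j\in H,\\
&~~y_0,\ldots,y_N\in\Delta_H,\quad P\text{ is a stochastic matrix on }H.
\end{split}\tag{A-Markov}
\end{align}
Define the \emph{buffer} $c_t=y_t-r_t^H-\sum_{i,j}E_t(i,j)e_i$. It is the signed mass that takes no part in the step at time $t$. The first constraint is equivalent to
\begin{equation}\label{eq:forced}
y_{t+1}=y_tP+c_t(I-P)+\sum_{i,j}E_t(i,j)(e_j-e_iP).
\end{equation}
We must show that the last two terms do not accumulate, however slowly $P$ mixes. This will follow from an estimate on return probabilities.

Until the end of the proof of Theorem \ref{thm:var}, let $P$ be a stochastic matrix with positive entries, and fix a state $k$. Let $\tau\geq1$ be the return time to $k$, and put
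\[
p_s=P^s(k,k),\qquad w_t=\Prob(\tau>t),\qquad a(z)=\E z^\tau,\qquad p(z)=\sum_{s\geq0}p_sz^s=\frac1{1-a(z)}.
\]
We set $p_s=0$ for $s<0$. As $s\to\infty$, $p_s$ tends exponentially fast to $p_\infty=1/\E\tau$. Let $\mu$ be the invariant measure with $\mu_k=1$. We write $\langle\cdot,\cdot\rangle$ and $\Vert\cdot\Vert$ for the inner product and norm of $L^2(\mu)$, on which $P$ is a contraction. Let $P^\dagger$ be the adjoint of $P$, which is its time reversal, and let $\chi$ be the indicator of $k$. Define
\[
C_{ij}=\mu_i\,\E P^\tau(i,j),\qquad \mathcal E(f)=\E\langle f,(I-P^\tau)f\rangle=\frac12\sum_{i,j}C_{ij}(f(i)-f(j))^2,
\]
where the expectation is over the exponent $\tau$. The effective resistance of this form is $R(i,j)=\max\{(f(i)-f(j))^2:\mathcal E(f)\leq1\}$.

\begin{lem}[\cite{Foster,LP}]\label{lem:foster}
The effective resistance satisfies the triangle inequality. On $n$ states, $\sum_{i,j}C_{ij}R(i,j)=2(n-1)$.
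\end{lem}

The next two lemmas relate $R$ to the transition probabilities.

\begin{lem}\label{lem:hardy}
For real $b_0,\ldots,b_M$ we have $\sum_{s,t}w_sw_tb_sb_t\,p_{|s-t|}\leq4\sum_tw_tb_t^2$.
\end{lem}
\begin{proof}
For $0\leq t\leq M$ put $Y_t=\sum_{s\leq t}p_{t-s}w_sb_s$, and let $S=\sum_tw_tb_tY_t$. The left side is at most $2S$. The renewal equation gives $w_tb_t=Y_t-\sum_{s<t}\Prob(\tau=t-s)Y_s$. Using $2Y_sY_t\leq Y_s^2+Y_t^2$,
\[
S\geq\sum_tY_t^2-\frac12\sum_t(1-w_t)Y_t^2-\frac12\sum_sY_s^2=\frac12\sum_tw_tY_t^2.
\]
The Cauchy--Schwarz inequality now gives $S^2\leq2S\sum_tw_tb_t^2$, so $S\leq2\sum_tw_tb_t^2$.
\end{proof}

\begin{lem}\label{lem:energy}
For all states $i,j$,
\[
\sum_{s\geq0}\big(P^s\chi(i)-P^s\chi(j)\big)^2\leq4R(i,j).
\]
The same holds with $P^\dagger$ in place of $P$.
\end{lem}
\begin{proof}
The reversed chain has the same $p_s$, the same law of $\tau$ and the same $\mathcal E$, so it suffices to treat $P$. By duality in $\ell_2$ and the definition of $R$, it is enough to show that $\mathcal E(f)\leq4$ for every finite real combination $f=\sum_s\lambda_sP^s\chi$ with $\sum_s\lambda_s^2=1$.

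Put $g_s=(I-P^\dagger P)^{1/2}P^s\chi$, which decays exponentially, and let $g(z)=\sum_{s\geq0}g_sz^s$ and $\lambda(z)=\sum_s\lambda_sz^s$. Telescoping gives $\sum_s\langle g_s,g_{s+d}\rangle=p_d-p_\infty$ for $d\geq0$. For $|z|=1$, $z\neq1$, we have $2\operatorname{Re}(1-z)^{-1}=1$, and hence
\begin{equation}\label{eq:g}
\Vert g(z)\Vert^2=\sum_{d\in\mathbb Z}(p_{|d|}-p_\infty)z^d=2\operatorname{Re}\frac1{1-a(z)}-1\leq\frac2{|1-a(z)|}.
\end{equation}
For $t\geq0$, the vector $\phi_t=(I-P^\dagger P)^{1/2}P^tf$ is the $t$th Fourier coefficient of $\lambda(\bar z)g(z)$. Telescoping again,
\begin{equation}\label{eq:split}
2\langle f,(I-P^q)f\rangle=\Vert f-P^qf\Vert^2+\Vert f\Vert^2-\Vert P^qf\Vert^2=\sum_{t\geq0}\Vert\phi_t-\phi_{t+q}\Vert^2+\sum_{t<q}\Vert\phi_t\Vert^2.
\end{equation}
We average over $q=\tau$. Integrals below are over the unit circle with normalized measure.

By Parseval's identity, the first sum contributes at most $\int\E|1-z^\tau|^2\,|\lambda|^2\Vert g\Vert^2$. Since $\E|1-z^\tau|^2=2\operatorname{Re}(1-a(z))$, this is at most $4$ by \eqref{eq:g}.

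The second sum contributes $\lim_MS_M$, where $S_M=\sum_{t\leq M}w_t\Vert\phi_t\Vert^2$. Put $b(z)=\sum_{t\leq M}w_t\phi_tz^t$. By \eqref{eq:g} and Lemma \ref{lem:hardy}, applied in each coordinate of an orthonormal basis,
\[
\int\Vert b\Vert^2\Vert g\Vert^2=\sum_{s,t\leq M}w_sw_t\langle\phi_s,\phi_t\rangle(p_{|s-t|}-p_\infty)\leq4S_M.
\]
Thus $S_M=\int\langle b(z),\lambda(\bar z)g(z)\rangle\leq\int|\lambda|\Vert b\Vert\Vert g\Vert\leq2\sqrt{S_M}$, so $S_M\leq4$. Now \eqref{eq:split} gives $2\mathcal E(f)\leq8$.
\end{proof}

\begin{thm}\label{thm:var}
Let $D(q)=\sum_{s\geq0}|p_s-p_{s-q}|$. If $P$ has at most $n$ states, then
\[
\E D(\tau)\leq1+8\pi(n-1)\lceil\log_2n\rceil\leq\kappa-1.
\]
\end{thm}
\begin{proof}
Put $u_s=P^s\chi$ and $v_t=(P^\dagger)^t\chi$. For a bilinear form $Q$ define the seminorm
\[
\mathcal N(Q)=\sum_{s,t\geq0}\frac{|Q(v_t,u_s)|}{s+t+1}.
\]
The form $Q_q(v,u)=\langle v,(I-P^q)u\rangle$ satisfies $Q_q(v_t,u_s)=p_{s+t}-p_{s+t+q}$. Therefore $\mathcal N(Q_q)=\sum_{s\geq0}|p_s-p_{s+q}|$.

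We decompose into cycles, a standard way to control a nonreversible chain (see \cite{Mathieu}). The flow $\mu_iP^q(i,j)$ is a circulation, so it is a nonnegative combination of simple cycles $i_0,\ldots,i_\ell=i_0$ with $\ell\leq n$. For such a cycle put
\[
I_{b,d}(v,u)=\sum_{b\leq l<d}\big(v(i_l)-v(i_b)\big)\big(u(i_l)-u(i_{l+1})\big).
\]
Then $Q_q$ is the same combination of the forms $I_{0,\ell}$. Moreover $I_{b,b+1}=0$, and for $b<c<d$,
\[
I_{b,d}=I_{b,c}+I_{c,d}+\big(v(i_c)-v(i_b)\big)\big(u(i_c)-u(i_d)\big).
\]
Hilbert's inequality \cite{HLP} says that the matrix $(1/(s+t+1))_{s,t\geq0}$ has norm $\pi$ on $\ell_2$. With Lemmas \ref{lem:energy} and \ref{lem:foster}, it bounds the seminorm of the last term by
\[
4\pi\sqrt{R(i_b,i_c)R(i_c,i_d)}\leq2\pi\sum_{b\leq l<d}R(i_l,i_{l+1}).
\]
Bisect $[0,\ell]$ repeatedly. There are at most $\lceil\log_2n\rceil$ levels, and the intervals of one level do not overlap. So $\mathcal N(I_{0,\ell})\leq2\pi\lceil\log_2n\rceil\sum_lR(i_l,i_{l+1})$. Summing over cycles and averaging over $\tau$,
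\[
\E\,\mathcal N(Q_\tau)\leq2\pi\lceil\log_2n\rceil\sum_{i,j}C_{ij}R(i,j)\leq4\pi(n-1)\lceil\log_2n\rceil.
\]
Finally, $D(q)=\sum_{s<q}p_s+\mathcal N(Q_q)$ and $\sum_{s<q}p_s=qp_\infty+\sum_{s\geq0}(p_s-p_{s+q})$. Hence $D(q)\leq qp_\infty+2\mathcal N(Q_q)$, and $p_\infty\E\tau=1$ completes the proof.
\end{proof}

\begin{lem}\label{lem:gain}
Let $P$ be any stochastic matrix with at most $n$ states, let $0<\gamma<1$, and put $G=(I-\gamma P)^{-1}$. For all states $k,l$:
\begin{itemize}
\item[(a)] $\displaystyle\sum_jP_{kj}\sum_{s\geq0}\gamma^{s+1}\Vert(e_j-e_kP)P^s\Vert_1\leq\frac{\kappa}{(1-\gamma)G_{kk}}$;
\item[(b)] $G_{lk}\leq G_{kk}$ and $\gamma\sum_jP_{kj}|G_{jl}-G_{kl}|\leq2G_{kl}/G_{kk}$;
\item[(c)] if $P$ is lazy, then $\sum_{s\geq0}\Vert e_l(I-P)P^s\Vert_1\leq2n\kappa$.
\end{itemize}
\end{lem}
\begin{proof}
By continuity, applied in (c) to partial sums, we may assume that $P$ is positive. Let $T\geq0$ be the hitting time of $k$, and define the power series
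\[
a_j=\E_jz^T,\qquad F_j=\sum_sz^se_jP^s,\qquad K_j=\sum_sz^s\Prob_j(X_s=\cdot\,,\,s<T),\qquad Z=e_k+z\sum_jP_{kj}K_j.
\]
All have nonnegative coefficients. The Markov property gives $F_j=K_j+a_jF_k$, $a=z\sum_jP_{kj}a_j$ and $F_k=Z+aF_k$. Thus $F_k=pZ$, and $p(\gamma)=G_{kk}$.

For (a), give the coefficient of $z^s$ the weight $\gamma^s$ and use the weighted $\ell_1$ norm. Then $Z$ has norm $1/((1-\gamma)G_{kk})$. The vector $(e_j-e_kP)P^s$ is the coefficient of $z^{s+1}$ in
\[
zF_j-F_k=zK_j-(1-za_j)\,p\,Z.
\]
Average over $j$ with weights $P_{kj}$. The average norm of $zK_j$ is at most the norm of $Z$. The average norm of $(1-za_j)p$ is at most $\E D(\tau)$. Theorem \ref{thm:var} gives (a).

For (b), evaluate at $z=\gamma$. Then $G_{lk}=a_lG_{kk}\leq G_{kk}$ and $F_j-F_k=K_j-(1-a_j)F_k$. Entrywise, $\gamma\sum_jP_{kj}|F_j-F_k|\leq Z+(\gamma-a)F_k\leq2Z=2F_k/G_{kk}$.

For (c), the sequence $P^s(l,k)$ has generating function $a_lp$, so its total variation in $s$ is at most $D(1)$. Laziness gives $\Prob(\tau=1)\geq1/2$, whence $D(1)\leq2\kappa$. Sum over $k$.
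\end{proof}

We can now compare a solution of the model with a true trajectory.

\begin{thm}\label{thm:round}
Let $(P,y,E)$ be feasible for \eqref{AM}. If $P$ is lazy, or if all $c_t$ vanish, then
\[
\sum_{t=1}^N\Vert y_t-y_0P^t\Vert_1\leq22\kappa\Lambda_H\,\omega+2n\kappa\sum_{t=0}^{N-1}\Vert c_t\Vert_1.
\]
\end{thm}
\begin{proof}
The left side is at most $2N$, so we may assume $\omega\Lambda_H\leq N/4$. Take $\gamma=N/(N+1)$, $G=(I-\gamma P)^{-1}$ and $S=\sum_{i\in H}1/G_{ii}$.

We first bound $S$. Put $\bar E=\sum_tE_t$, so that $|\bar E(i,j)|\leq\omega P_{ij}$. Summing the first constraint over $t$ gives $N\rho^H(I-P)=y_0-y_N+\sum_{i,j}\bar E(i,j)(e_j-e_i)$. Since $(1-\gamma)N=\gamma$, this implies
\[
N\rho^H=\gamma\Big(\rho^H+y_0-y_N+\sum_{i,j}\bar E(i,j)(e_j-e_i)\Big)G.
\]
By Lemma \ref{lem:gain}(b), the $l$th coordinate satisfies $N\rho(l)\leq2G_{ll}(1+\omega S)$. Hence
\[
S\leq\frac{2\Lambda_H}N(1+\omega S)\leq\frac{2\Lambda_H}N+\frac S2,\qquad\text{so}\qquad S\leq\frac{4\Lambda_H}N.
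\]

Now iterate \eqref{eq:forced} and sum over the stages. By Lemma \ref{lem:gain}(c), the buffers contribute at most $2n\kappa\sum_t\Vert c_t\Vert_1$. By Lemma \ref{lem:gain}(a), the terms $E_t$ contribute at most
\[
\omega\sum_{i,j}P_{ij}\sum_{s=0}^{N-1}\Vert(e_j-e_iP)P^s\Vert_1\leq\omega\gamma^{-N}\kappa(N+1)S\leq8\mathrm e\,\kappa\Lambda_H\,\omega.\qedhere
\]
\end{proof}

\subsection{Two special cases}
Both algorithms below first compute $v^{\rm a}$ and $P^{\rm a}$. If $v^{\rm a}=0$, then $P^{\rm a}$ is optimal. Otherwise they solve a version of \eqref{AM} at each level
\[
\omega=2^{i-1}v^{\rm a},\qquad i=0,1,\ldots,\lceil\log_2(2N)\rceil,
\]
skipping infeasible levels. They return the matrix of least cumulative error among $P^{\rm a}$ and the resulting candidates. By \eqref{eq:onestep}, one level satisfies $v^*_{\mathcal S}\leq\omega\leq2v^*_{\mathcal S}$, and the proofs consider only that level. From now on $P^*$ is an optimal solution of \eqref{OM} and $x_t=r_0(P^*)^t$.

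\subsubsection{Arbitrary side constraints}
Let $H$ contain all states, and add to \eqref{AM} the constraints $P\in\mathcal S$, $y_0=r_0$ and $c_t=0$ for all $t<N$. The result is an SDP, and it is a linear program when $\mathcal S$ is a polyhedron. The candidate is its optimal $P$.

\begin{thm}\label{thm:ratio}
If $\rho>0$, this algorithm solves $O(\log(2N))$ SDPs of polynomial size and returns $P\in\mathcal S$ with
\[
\CE(P)\leq\min\{2N,\,45\kappa\Lambda\}\,v^*_{\mathcal S}.
\]
\end{thm}
\begin{proof}
The point $P=P^*$, $y_t=x_t$, $E_t(i,j)=(x_t(i)-r_t(i))P^*_{ij}$ is feasible with $\beta=v^*_{\mathcal S}$. For an optimal point, Theorem \ref{thm:round} therefore gives $\CE(P)\leq\beta+22\kappa\Lambda\omega\leq45\kappa\Lambda v^*_{\mathcal S}$. The other bound is \eqref{eq:onestep}.
\end{proof}

\subsubsection{No side constraints}
For $\mathcal S=\mathcal L$ or $\mathcal P$ we can bypass the rare states, which make $\Lambda$ large. Doing so changes the trajectory by much more than $\omega$, and raising $\omega$ accordingly would cancel the gain. The buffer avoids this. It holds the mass in transit through rare states, while the flows are still controlled at level $\omega$.

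Skip the levels $\omega>N/n$. For the others, put
\[
\theta=\sqrt{\frac{\omega}{nN}},\qquad H=\{i:\rho(i)\geq\theta\}.
\]
The set $H$ is nonempty because $\theta\leq1/n$. Add to \eqref{AM} the linear constraints $P_{ii}\geq1/2$ and $y_0\geq r_0^HP$. Given an optimal solution, write $y_0=r_0^HP+b\nu$ with $b=1-\Vert r_0^H\Vert_1$ and $\nu\in\Delta_H$. The candidate is the lazy matrix $\widehat P$ with rows
\[
e_i\widehat P=e_iP\quad(i\in H),\qquad e_i\widehat P=\tfrac12(e_i+\nu)\quad(i\notin H).
\]

\begin{thm}[Square-root law]\label{thm:sqrt}
For arbitrary references, this algorithm runs in polynomial time and returns $P\in\mathcal S$ with
\begin{align*}
\CE(P)&\leq53n\kappa\sqrt{nNv^*_{\mathcal L}}&&\text{if }\mathcal S=\mathcal L,\\
\CE(P)&\leq53n\kappa\sqrt{nNv^*_{\mathcal P}}+3n\kappa V&&\text{if }\mathcal S=\mathcal P.
\end{align*}
\end{thm}
\begin{proof}
The set $H$ is found by comparing squares, and all subproblems are rational linear programs of polynomial size. Put $X=\sqrt{nNv^*_{\mathcal S}}$. If $\omega>N/n$, then every stochastic matrix has $\CE\leq2N\leq3X$. So assume $\omega\leq N/n$, and put
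\[
W=\sqrt{nN\omega}=nN\theta=\omega/\theta.
\]
Then $n\omega\leq W\leq\sqrt2X$, $\Lambda_H\omega\leq nW$, and $\sum_{t<N}\Vert r_t-r_t^H\Vert_1\leq W$.

\emph{Step 1: the model has a small optimal value.}
Let row $i$ of the matrix $\Pi$ be the law of the first state of $H$ visited by the chain $P^*$ from $i$, time $0$ included. If $H$ is never visited, substitute a fixed state of $H$. Then $e_i\Pi=e_i$ for $i\in H$, and $e_iP^*\Pi=e_i\Pi$ for $i\notin H$. Let $\widetilde P$ consist of the rows of $P^*\Pi$ indexed by $H$. This is the censored chain, or stochastic complement \cite{Meyer}, and
\[
(x_{t+1}-x_t)\Pi=x_t^H(\widetilde P-I).
\]
The matrix $P'=(2I-\widetilde P)^{-1}=\sum_{s\geq0}2^{-s-1}\widetilde P^s$ is lazy and stochastic, and $(\widetilde P-I)P'=P'-I$. So $y'_t=x_t\Pi P'$ satisfies
\[
y'_{t+1}-y'_t=x_t^H(P'-I),\qquad y'_0\geq r_0^HP'.
\]
Together with $E'_t(i,j)=(x_t(i)-r_t(i))P'_{ij}$, this is a feasible point.

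For $t<N$ we have $y'_t-x_t^H=(x_t-x_t^H)\Pi P'+(x_{t+1}-x_t)\Pi P'$. Hence
\[
\Vert y'_t-r_t^H\Vert_1\leq\Vert x_t-r_t\Vert_1+\Vert r_t-r_t^H\Vert_1+\Vert x_{t+1}-x_t\Vert_1.
\]
The term $t=N$ of the objective is at most $2$, and $\sum_{t<N}\Vert x_{t+1}-x_t\Vert_1\leq V+2\omega$. An optimal solution $(P,y,E)$ therefore has
\[
\beta\leq3\omega+W+V+2\leq\tfrac52W+V+2,\qquad\sum_t\Vert c_t\Vert_1\leq\beta+n\omega\leq\tfrac72W+V+2.
\]
Theorem \ref{thm:round} gives
\begin{equation}\label{eq:step1}
\sum_{t=1}^N\Vert y_t-y_0P^t\Vert_1\leq n\kappa(29W+2V+4).
\end{equation}

\emph{Step 2: the initial condition.}
Let $\hat x_t=r_0\widehat P^t$. Its mass outside $H$ is $2^{-t}b$. The vector $z_t=\hat x_t^H+2^{-t}b\nu$ satisfies
\[
z_0=y_0+r_0^H(I-P),\qquad z_{t+1}=z_tP+2^{-t}b\,\nu(I-P).
\]
By Lemma \ref{lem:gain}(c), $\sum_t\Vert z_t-y_0P^t\Vert_1\leq2n\kappa\big((1-b)+2b\big)\leq4n\kappa$. Also $\sum_{t\geq1}\Vert\hat x_t-z_t\Vert_1\leq2$. We pass from $\hat x_t$ to $r_t$ through $z_t$, $y_0P^t$, $y_t$ and $r_t^H$. Using \eqref{eq:step1},
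\begin{align}
\CE(\widehat P)&\leq2+4n\kappa+n\kappa(29W+2V+4)+\beta+(W+1)\nonumber\\
&\leq n\kappa(30W+3V+9)\leq n\kappa(43X+3V+9).\label{eq:step2}
\end{align}

\emph{Step 3: the additive terms.}
By \eqref{eq:onestep}, $\CE(P^{\rm a})\leq X^2$. For $\mathcal S=\mathcal P$, use this bound if $X\leq1$ and \eqref{eq:step2} otherwise.

For $\mathcal S=\mathcal L$, Lemma \ref{lem:gain}(c) applied to $P^*$ gives $V\leq2v^*_{\mathcal L}+2n\kappa\leq X+2n\kappa$. Then \eqref{eq:step2} is at most $n\kappa(46X+7n\kappa)$. Use this bound if $X\geq n\kappa$ and $\CE(P^{\rm a})\leq X^2$ otherwise.
\end{proof}

\begin{rem}\label{rem:ct}
Let $Q=\exp(L)$ for a continuous-time generator $L$. Since $Q=\lim_m(I+L/m)^m$ is a limit of powers of lazy matrices, Lemma \ref{lem:gain}(c) holds for $Q$. Hence $V\leq2\CE(Q)+2n\kappa$. Arguing as in Step 3, the algorithm for $\mathcal S=\mathcal P$ returns a stochastic matrix with cumulative error $O(n\kappa)\sqrt{nN\CE(Q)}$. The square-root guarantee thus also holds against every continuous-time chain.
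\end{rem}

\section{An example}\label{sec:4}
The following instance separates \eqref{AM} from the one-step model. Let $n=2$, let $N$ be a multiple of $3$, and let $P^\circ$ be the lazy chain with $P^\circ_{12}=1/N$ and $P^\circ_{22}=1$. Suppose its distribution is refreshed only at every third stage:
\[
r_t=e_1(P^\circ)^{3\lfloor t/3\rfloor}.
\]
The true trajectory moves by at most $2/N$ per stage, so $v^*_{\mathcal P}\leq v^*_{\mathcal L}\leq4$.

A block of three stages from $r=r_{3j}$ to $r'=r_{3j+3}$ contributes
\[
2\Vert rP-r\Vert+\Vert rP-r'\Vert\geq\Vert r-r'\Vert+\Vert rP-r\Vert
\]
to the one-step error, in any norm. The identity matrix attains $\Vert r-r'\Vert$ in every block. So every one-step minimizer has $r_0P^{\rm a}=r_0$ and predicts that nothing moves. Its mean error tends to $2/\mathrm e$ as $N\to\infty$.

In contrast, $\rho$ tends to $(1-1/\mathrm e,\,1/\mathrm e)$, so $\Lambda$ is bounded. The algorithm of Theorem \ref{thm:ratio} therefore has mean error $O(1/N)$.

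\section{Concluding remarks}\label{sec:5}
If the best lazy chain fits the references with mean error $\varepsilon$, then mean error $\min\{N\varepsilon,\Lambda\varepsilon,\sqrt\varepsilon\}$ is attainable in polynomial time, up to a polynomial in $n$. The first term is the bound of \cite{XFX}, and the other two do not involve the horizon. Unless $\mathrm P=\mathrm{NP}$, the exponents of $N$ and $\Lambda$ cannot be lowered and the exponent $1/2$ cannot be raised.

Three questions remain. For $\mathcal S=\mathcal P$ we do not know whether the term $V$ in Theorem \ref{thm:sqrt} can be removed. It matters for oscillating references, because bypassing a rare state can change the period of a chain. We have not determined the best polynomial in $n$. Finally, we have not treated the control inputs that appear in the other applications of \cite{XFX}.

\end{document}
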